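\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Sk}{\mathbf{S}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\eff}{\mathsf{e}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\p}{\mathbf{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\ARE}{ARE}
\DeclareMathOperator{\vol}{vol}

\title{\bfseries The Exact Efficiency of Linear Regression\\ from Separately Quantized Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much efficiency is lost in linear regression when every variable is compressed separately, by an arbitrary method. Suppose that $n$ observations of $d$ independent Gaussian predictors are stored with $b$ bits per entry, the responses with $b'$ bits per entry, and that the signal-to-noise ratio is at most $\kappa$. As $d\to\infty$ and $n/d\to\infty$, the minimax mean squared error over all encoders and estimators exceeds that of ordinary least squares by exactly the factor
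\[
\min_{0<\alpha\le1}\ \frac{1+\kappa\,4^{-b/\alpha}}{\alpha\,(1-4^{-b/\alpha})(1-4^{-b'/\alpha})}.
\]
The optimum is reached by sketching to $\alpha n$ rows and then quantizing. For large $\kappa$ the factor behaves like $(\log_4\kappa)/b$, and a non-asymptotic lower bound shows that this law holds for every $d\ge2$. A polynomial-time scheme attains the same law for general fixed designs with unknown covariance matrix. The exact lower bound rests on an approximate linearity of the score of a sum of independent random vectors, valid uniformly in their dimension.
\end{abstract}

\section{Introduction}

The variables in a regression problem are often recorded by different devices or kept in different columns of a database. If bandwidth or memory is limited, each of them has to be compressed before it is combined with the others. Rounding, dithering, subsampling, random projection and vector quantization can all be used for this purpose. A statistician would like to know which method to choose for a given number of bits, and how many additional samples are then needed to match least squares on the original data.

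Hill and Slawski \cite{HS} took up this question for dithered one-bit quantization, building on \cite{DMR,Chen}. They proposed a plug-in estimator and studied its asymptotic relative efficiency (ARE), the ratio of its mean squared error (MSE) to that of ordinary least squares. Their expression for the ARE contains the term $R_X^2R_Y^2/\sigma^2$, where $R_X,R_Y$ are the quantizer ranges and $\sigma$ is the noise level. This term grows at least linearly in the signal-to-noise ratio (SNR), and like $\log^2n$ for Gaussian data. For a single predictor, they give a Cram\'er--Rao bound of the same order for their quantizer. They also consider sketching the data before quantizing it. Their work leaves open how much of the loss is forced by the bit budget itself, and whether sketching has a role in an optimal method.

\vskip1.5ex
\noindent{\bfseries Contributions}. We answer both questions. We allow each variable to be encoded by an arbitrary randomized function of its $n$ observed values. Theorem~\ref{theo:exact} gives the best possible ARE for isotropic Gaussian design as $d\to\infty$ and $n/d\to\infty$, with the exact constant, at every bit rate and every SNR. Sketching followed by vector quantization turns out to be optimal among all such methods. The unavoidable loss does not grow with $n$ and is only logarithmic in the SNR. With one bit per entry and SNR $10^4$, for example, the optimal ARE is $9.13$, whereas the same quantizers without the sketch give $4446$. Theorem~\ref{theo:finite} is a non-asymptotic lower bound which shows that the logarithmic law, including its leading constant, already holds for two predictors. Theorem~\ref{theo:general} attains this law with a Gaussian sketch, scalar dithering and a plug-in estimator, for general fixed designs and non-Gaussian errors.

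\vskip1.5ex
\noindent{\em Related Work}. Estimation from separately encoded sources at positive rates goes back to Zhang and Berger \cite{ZB}, Ahlswede and Burnashev \cite{AB}, and Han and Amari \cite{HA}. That literature provides achievable Fisher informations based on quantization and binning, while computable matching lower bounds are not available in general. Our upper bound is a scheme of this classical kind; the main novelty is the lower bound. Hadar et al.\ \cite{HLPS} determine the communication cost of estimating one correlation from unlimited samples. Rahmani, Yassaee and Aref \cite{RYA} treat covariance matrices up to logarithmic factors. Chen and Zhang \cite{CZ} obtain the order of the interactive communication needed for feature-distributed sparse regression with a shared response. These results do not identify the efficiency of regression at a given bit rate.

The closest exact result is due to Ordentlich and Polyanskiy \cite{OP}. They find the distortion-rate function for the product of two {\em independent} Gaussian matrices, and observe that dimension reduction is needed below about $0.906$ bits per entry. For $\kappa=0$ and $b=b'$, our efficiency is one minus their distortion, and our final optimization over eigenvalues parallels theirs. For $\kappa>0$ the response depends on the predictors, and their quantization errors act as additional noise whose law the encoders can shape. Controlling this noise is the main difficulty. Indeed, lattice codes can outperform Gaussian quantizers when only a linear combination of the sources matters \cite{KP}. The trade-off between bit depth and number of measurements, for quantized responses and particular quantizers, is studied in \cite{LB,SL}.

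Our use of the van Trees inequality under bit constraints follows \cite{BHO}. The principle that near-equality in Stam's inequality makes a score nearly linear comes from the information-theoretic central limit theorem, see \cite{JB}. The bounds there require a Poincar\'e inequality, which conditional laws given arbitrary messages need not satisfy. We instead reveal a very noisy copy of the data, in the spirit of \cite{Eldan}.

\vskip1.5ex
\noindent{\bfseries Notation}. We write $\|\cdot\|$ for the Euclidean norm, $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$, and $\preceq$ for the semidefinite order. The ball with center $z$ and radius $r$ is $\mathbb B(z,r)$. The symbol $\log$ denotes the natural logarithm. Differential entropy $h(\cdot)$ and mutual information $I(\cdot\,;\cdot)$ are measured in bits, and $h_0=\frac n2\log_2(2\pi e)$ is the entropy of $N(0,I_n)$. We set $4^{-\infty}=0$.

\section{Preliminaries}

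{\bfseries Setup}. We consider the linear model
\begin{equation}\label{eq:model}
y=\X\beta+\sigma\eps,\qquad \|\beta\|^2\le\kappa\sigma^2,
\end{equation}
where $\X$ has columns $x_1,\dots,x_d\in\R^n$. Except in \S\ref{sec:general}, the vectors $x_1,\dots,x_d,\eps$ are independent $N(0,I_n)$. The noise level $\sigma>0$ and the SNR bound $\kappa>0$ are known. Ordinary least squares has MSE $\sigma^2d/(n-d-1)$, which is asymptotic to $\sigma^2d/n$ if $d=o(n)$.

\subsection{Quantization}

Let $b\in(0,\infty)$ and $b'\in(0,\infty]$. A {\em $(b,b')$-protocol} uses a random seed $\omega$, independent of the data and available to all encoders and to the estimator. It produces messages
\[
M_j=Q_j(x_j,\omega),\quad 1\le j\le d,\qquad M_0=Q_0(y,\omega),
\]
where the $Q_j$ are arbitrary measurable maps. For each $\omega$ and $j\ge1$, the map $Q_j$ takes at most $2^{nb_j}$ values, with $b_1+\dots+b_d\le db$. The map $Q_0$ takes at most $2^{nb'}$ values, and $b'=\infty$ means $M_0=y$. An estimator is any function of $\omega$ and $M=(M_0,\dots,M_d)$. The quantity of interest is
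\[
\ARE_{n,d}(b,b',\kappa)=\frac{n}{d\sigma^2}\ \inf_{\text{protocols},\ \wh\beta}\ \ \sup_{\|\beta\|^2\le\kappa\sigma^2}\E\|\wh\beta-\beta\|^2 .
\]
By rescaling, it does not depend on $\sigma$, and we take $\sigma=1$ except in \S\ref{sec:general} and its proof.

The protocol of \cite{HS}, which quantizes each predictor entry and its square, has $(b,b')=(2,1)$. The class also contains every sketching and quantization pipeline that acts on columns, noise shaping along a column, and lattice codes. It excludes feedback and encoders that see several variables.

\subsection{Sketching followed by quantization}\label{sec:sketch}

The following calculation motivates our formula and is made rigorous in Appendix~\ref{app:exact}. Multiply all columns by a matrix with $\alpha n$ orthonormal rows. This leaves $b/\alpha$ bits for each remaining predictor entry, with which a good vector quantizer achieves distortion $D=4^{-b/\alpha}$. Regressing on the reconstructed predictors gives a linear model with design variance $1-D$ and noise variance at most $1+\kappa D$. The response only needs to be described up to what the reconstructed predictors already reveal. Its quantization then divides the noise variance by $1-4^{-b'/\alpha}$. Optimizing over $\alpha$ suggests the efficiency
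\begin{equation}\label{eq:eff}
\eff(b,b',\kappa)=\max_{0<\alpha\le1}\alpha\,f\Big(\frac b\alpha,\frac{b'}\alpha\Big),\qquad
f(r,r')=\frac{(1-4^{-r})(1-4^{-r'})}{1+\kappa4^{-r}} .
\end{equation}
The first part of the next statement shows that nothing is gained by using several bit depths.

\begin{prop}\label{prop:eff}
{\em (i)} If $r_i,r_i'\ge0$, $\frac1n\sum_{i=1}^nr_i\le b$ and $\frac1n\sum_{i=1}^nr'_i\le b'$, then
\[
\frac1n\sum_{i=1}^nf(r_i,r_i')\le\eff(b,b',\kappa).
\]
{\em (ii)} The function $\eff$ is nondecreasing in $b$ and $b'$, and $\eff(cb,cb',\kappa)\le c\,\eff(b,b',\kappa)$ for $c\ge1$.

\noindent{\em (iii)} For fixed $b,b'$ and $\kappa\to\infty$,
\[
\frac1{\eff(b,b',\kappa)}=\frac{\log\kappa+\log\log\kappa+1+o(1)}{b\log4}.
\]
\end{prop}

\section{Main results}

We first state the exact asymptotic result and the inequality behind its lower bound. We then turn to a fixed number of predictors and to general designs. All proofs are in the Appendix.

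\subsection{Asymptotic analysis}

\begin{theo}\label{theo:exact}
Fix $b,\kappa\in(0,\infty)$ and $b'\in(0,\infty]$, and let $n/d\to\infty$.

\noindent{\em (I)} Whether or not $d$ is bounded, $\limsup\ARE_{n,d}(b,b',\kappa)\le1/\eff(b,b',\kappa)$. This bound is achieved by sketching, vector quantization and least squares.

\noindent{\em (II)} If also $d\to\infty$, then
\[
\lim\ARE_{n,d}(b,b',\kappa)=\frac1{\eff(b,b',\kappa)} .
\]
\end{theo}

\noindent No other relation between $n$ and $d$ is required. In particular, $d$ may grow arbitrarily slowly, so the encoders may use blocks far longer than the number of predictors. The encoders in (I) all have the same rate, so uneven allocation of bits among the predictors does not help.

\subsection{Lower bound}

Part (II) is derived from the following inequality.

\begin{prop}\label{prop:key}
Fix $b,\kappa,\delta\in(0,\infty)$ and $b'\in(0,\infty]$. There is an integer $K$ such that the following holds for every $n$. Let $x\sim N(0,I_n)$, let $L$ be a random element with $I(x;L)\le nb$, and put $A=\cov(\E[x|L])$. Let $(x_i,L_i)$, $1\le i\le K$, be independent copies of $(x,L)$, let $g\sim N(0,I_n)$ be independent of them, and put
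\[
u=\sqrt{\kappa/K}\,(x_1+\dots+x_K)+g .
\]
Let $M_0$ be a function of $u$ with at most $2^{nb'}$ values, or $M_0=u$ if $b'=\infty$. Then $\wh g=\E[g\,|\,L_1,\dots,L_K,M_0]$ satisfies
\[
\E[\wh g^{\top}A\,\wh g]\le n\,\{\eff(b,b',\kappa)+\delta\}.
\]
\end{prop}

\noindent The left side is the Fisher information, at zero, for the coefficient of one further predictor encoded in the same way. If $u$ were Gaussian given $L_1,\dots,L_K$, the claim would reduce to matrix algebra. However, $K$ must not depend on $n$, so the usual central limit theorem does not apply. We use the fact that the Fisher information per coordinate of a normalized noisy sum is bounded and decreases as summands are pooled. It is therefore nearly constant over some long range of pool sizes. We show that in this range, the score is close to an affine function with deterministic slope, once a very noisy copy of the sum is revealed. The copy carries few bits, and the slope takes the place of the Gaussian precision matrix.

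\subsection{Non-asymptotic analysis}

The integer $K$ in Proposition~\ref{prop:key} is very large, so the proof of Theorem~\ref{theo:exact} says little about small $d$. A different argument covers that case.

\begin{theo}\label{theo:finite}
For all $n\ge d\ge2$, $b>0$, $b'\in(0,\infty]$ and $0<\kappa_0<\kappa$,
\[
\ARE_{n,d}(b,b',\kappa)\ \ge\ \frac{\log(\kappa/\kappa_0)}{b\log4+166/\kappa_0}.
\]
\end{theo}

\noindent Take $\kappa_0=\log\kappa$ and compare with Theorem~\ref{theo:exact}(I) and Proposition~\ref{prop:eff}(iii). For every fixed $d\ge2$, the lower and upper limits of $\ARE_{n,d}$ as $n\to\infty$ are then both
\begin{equation}\label{eq:loglaw}
(1+o(1))\,\frac{\log_4\kappa}{b}\qquad\text{as }\kappa\to\infty .
\end{equation}
Thus the loss at high SNR comes from the predictors, and supplying the responses in full precision does not change its leading term. The condition $d\ge2$ is needed. For $d=1$ and $b'=\infty$, one can transmit $\mathrm{sign}(x_1)$ and, with $O(\log n)$ further bits, the norm $\|x_1\|_1$. The estimator $\langle\mathrm{sign}(x_1),y\rangle/\|x_1\|_1$ has ARE $\pi/2$ at every SNR.

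\subsection{General designs}\label{sec:general}

The scheme in Theorem~\ref{theo:exact} uses exponentially large codebooks and the known covariance matrix of the design. Neither is needed for \eqref{eq:loglaw}. Consider the following variant of the pipeline in \cite{HS}, with an integer parameter $\ell\ge0$.
\begin{enumerate}
\item Let $m=\lfloor nb/(\ell+3)\rfloor$, and let $\Sk\in\R^{m\times n}$ have i.i.d.\ $N(0,1/n)$ entries. Compute $\Sk x_1,\dots,\Sk x_d$ and $\Sk y/(\sigma\sqrt{1+\kappa})$.
\item For each entry $z$, let $k$ be the integer nearest to $2^\ell z+\xi$, where the dithers $\xi\sim\mathrm{Unif}(-\frac12,\frac12)$ are independent and part of the seed. Transmit the sign of $k$, the lowest $\ell$ bits of $|k|$, and $\lfloor2^{-\ell}|k|\rfloor$ in unary with a stop bit. Truncate each column's message at $\lfloor nb\rfloor$ bits.
\item Reconstruct each entry as $2^{-\ell}(k-\xi)$ and undo the scaling of the response. This gives $\wt\X$ and $\wt y$. With $\nu=4^{-\ell}/12$, return $\wh\beta=(\wt\X^\top\wt\X-m\nu I_d)^{-1}\wt\X^\top\wt y$. Return $0$ if a message is incomplete or the matrix is singular.
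\end{enumerate}
This is a $(b,b)$-protocol. It does not transmit squared predictors.

\begin{theo}\label{theo:general}
Let $d$ and $\beta$ be fixed and $y=\X\beta+\sigma\eps$, where the errors are i.i.d.\ with mean zero and variance one. Let $\X$ be deterministic, with maximal leverage tending to zero and $\X^\top\X/n\to\Sigma$. Suppose that $\Sigma_{jj}\le1$ for all $j$, that $\Sigma\succeq\lambda_0I_d$ with $\lambda_0>0$, and that $\beta^\top\Sigma\beta\le\kappa\sigma^2$. Then $\sqrt n(\wh\beta-\beta)$ converges in distribution to $N(0,V)$, where
\begin{align*}
V&=\sigma^2\Sigma^{-1}+\frac{\ell+3}{b}\,\Sigma^{-1}\Gamma\Sigma^{-1},\\
\Gamma&=\{\sigma^2+\nu\sigma^2(1+\kappa)+\nu\|\beta\|^2\}(\Sigma+\nu I_d)+\nu^2\{\beta\beta^\top-\tfrac65\,\mathrm{diag}(\beta_1^2,\dots,\beta_d^2)\}.
\end{align*}
With $\bar\kappa=(1+\kappa)/\lambda_0$, $\Lambda=1+\log_4\bar\kappa$ and $\ell=\lceil\log_4(\Lambda\bar\kappa)\rceil$, we have
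\[
V\preceq\Big(1+\frac{\Lambda+\log_4\Lambda+5}{b}\Big)\,\sigma^2\Sigma^{-1}.
\]
\end{theo}

\noindent For fixed $b$ and $\lambda_0$, the last factor differs from the Gaussian optimum in Proposition~\ref{prop:eff}(iii) by an amount that stays bounded as $\kappa\to\infty$.

\section{Numerical illustration}

Table~\ref{tab:are} evaluates Theorem~\ref{theo:exact} for one bit per entry. Write $r=1/\alpha$ for the number of bits per entry of the sketch. The derivative of $\log\{r/f(r,r)\}$ at $r=1$ is $1-(\frac23+\frac{\kappa}{4+\kappa})\log4$, which is negative for $\kappa\ge0.232$. Hence sketching is beneficial even when the signal is weaker than the noise.

\begin{table}[ht]
\centering
\begin{tabular}{|l|ccccc|}
\hline
SNR $\kappa$ & $1$ & $10$ & $10^2$ & $10^4$ & $10^6$\\
\hline
Optimal ARE, $1/\eff(1,1,\kappa)$ & $2.17$ & $3.49$ & $5.40$ & $9.13$ & $12.7$\\
Optimal bit depth $1/\alpha$ & $1.3$ & $2.6$ & $4.5$ & $8.3$ & $11.9$\\
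Same scheme without sketching, $1/f(1,1)$ & $2.22$ & $6.22$ & $46.2$ & $4446$ & $4.4\cdot10^5$\\
\hline
\end{tabular}
\caption{Values of formula \eqref{eq:eff} for $b=b'=1$.}\label{tab:are}
\end{table}

\section{Conclusion}

We have found the exact cost of compressing the variables of a Gaussian regression separately when the number of predictors is large. A sketch of the right size followed by quantization is optimal, and the resulting loss is logarithmic in the SNR. Several questions remain. We do not know the exact constant for a fixed number of predictors, or for correlated predictors with unknown covariance matrix. The regime in which $n/d$ stays bounded, including sparse regression, is not covered by Theorem~\ref{theo:exact}. It would also be useful to attain the exact constant with efficiently decodable codes.

\begin{thebibliography}{99}\small
\bibitem{AB} R.~Ahlswede and M.~Burnashev. On minimax estimation in the presence of side information about remote data. {\em Ann.\ Statist.}, 18, 1990.
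\bibitem{BHO} L.~P.~Barnes, Y.~Han, and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. {\em J.\ Mach.\ Learn.\ Res.}, 21, 2020.
\bibitem{Chen} J.~Chen, C.-L.~Wang, M.~K.~Ng, and D.~Wang. High dimensional statistical estimation under uniformly dithered one-bit quantization. {\em IEEE Trans.\ Inf.\ Theory}, 69, 2023.
\bibitem{CZ} Z.~Chen and W.~Zhang. Scalable estimation and inference for feature-distributed high-dimensional data. arXiv:2612.12417, 2026.
\bibitem{DCT} A.~Dembo, T.~Cover, and J.~Thomas. Information theoretic inequalities. {\em IEEE Trans.\ Inf.\ Theory}, 37, 1991.
\bibitem{DMR} S.~Dirksen, J.~Maly, and H.~Rauhut. Covariance estimation under one-bit quantization. {\em Ann.\ Statist.}, 50, 2022.
\bibitem{Eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. {\em Probab.\ Theory Related Fields}, 176, 2020.
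\bibitem{GL} R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli}, 1, 1995.
\bibitem{GS} R.~Gray and T.~Stockham. Dithered quantizers. {\em IEEE Trans.\ Inf.\ Theory}, 39, 1993.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. {\em IEEE Trans.\ Inf.\ Theory}, 51, 2005.
\bibitem{HLPS} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz. Communication complexity of estimating correlations. In {\em STOC}, 2019.
\bibitem{HA} T.~S.~Han and S.~Amari. Parameter estimation with multiterminal data compression. {\em IEEE Trans.\ Inf.\ Theory}, 41, 1995.
\bibitem{HL} M.~Hegazy and C.~T.~Li. Randomized quantization with exact error distribution. In {\em IEEE Information Theory Workshop}, 2022.
\bibitem{HS} D.~Hill and M.~Slawski. Linear regression from 1-bit quantized data. arXiv:2603.28989, 2026.
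\bibitem{JB} O.~Johnson and A.~Barron. Fisher information inequalities and the central limit theorem. {\em Probab.\ Theory Related Fields}, 129, 2004.
\bibitem{KP} D.~Krithivasan and S.~S.~Pradhan. Lattices for distributed source coding: jointly Gaussian sources and reconstruction of a linear function. {\em IEEE Trans.\ Inf.\ Theory}, 55, 2009.
\bibitem{LB} J.~Laska and R.~Baraniuk. Regime change: bit-depth versus measurement-rate in compressive sensing. {\em IEEE Trans.\ Signal Process.}, 60, 2012.
\bibitem{LE} C.~T.~Li and A.~El~Gamal. Strong functional representation lemma and applications to coding theorems. {\em IEEE Trans.\ Inf.\ Theory}, 64, 2018.
\bibitem{OP} O.~Ordentlich and Y.~Polyanskiy. Optimal quantization for matrix multiplication. arXiv:2410.13780, 2024.
\bibitem{RYA} M.~R.~Rahmani, M.~H.~Yassaee, and M.~R.~Aref. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953, 2025.
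\bibitem{SL} M.~Slawski and P.~Li. Linear signal recovery from $b$-bit-quantized linear measurements: precise analysis of the trade-off between bit depth and number of measurements. arXiv:1607.02649, 2016.
\bibitem{WZ} A.~Wyner and J.~Ziv. The rate-distortion function for source coding with side information at the decoder. {\em IEEE Trans.\ Inf.\ Theory}, 22, 1976.
\bibitem{ZB} Z.~Zhang and T.~Berger. Estimation via compressed information. {\em IEEE Trans.\ Inf.\ Theory}, 34, 1988.
\end{thebibliography}

\appendix
\section*{Appendix}
Lemmas \ref{lem:rates} and \ref{lem:vq}, and the standard facts (F1)--(F5) used below, are collected in Appendix~\ref{app:tech}.

\section{Proof of Proposition \ref{prop:eff}}

(i) Let $b'<\infty$. We maximize $\int f\,d\mu$ over probability measures on $[0,\infty)^2$ with $\int r\,d\mu\le b$ and $\int r'\,d\mu\le b'$. This set is weakly compact and $f$ is bounded and continuous, so a maximizer $\mu_*$ exists. The point mass at the origin satisfies both constraints strictly. Hence there are Lagrange multipliers $a,a'\ge0$ such that $\mu_*$ is concentrated on the global maximizers of
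\[
G(r,r')=f(r,r')-ar-a'r'.
\]
Since $f$ vanishes on the axes and the optimal value is positive, some maximizer lies in the open quadrant. Both partial derivatives of $f$ are positive there, so $a,a'>0$. The only possible maximizer on the axes is therefore the origin.

Write $f=p(r)(1-4^{-r'})$ with $p(r)=(1-4^{-r})/(1+\kappa4^{-r})$. The function $p$ is strictly increasing, with derivative $(\log4)(1-p)(1+\kappa p)/(1+\kappa)$. Put $p_0=a'/\log4$. For fixed $r$, the maximum of $G$ is attained at some $r'>0$ exactly when $p(r)>p_0$, and then $4^{-r'}=p_0/p(r)$. On the half-line $\{r:p(r)>p_0\}$, the derivative of $r\mapsto\max_{r'}G(r,r')$ is
\[
\frac{\log4}{1+\kappa}\,(1-p)(1+\kappa p)\Big(1-\frac{p_0}p\Big)-a .
\]
The product is strictly log-concave in $p\in(p_0,1)$. So the derivative has at most two zeros and passes from positive to negative at most once. Thus $G$ has only one global maximizer $(r,r')$ in the open quadrant. It follows that $\mu_*$ puts some mass $\alpha$ on this point and the rest on the origin. The constraints give $r\le b/\alpha$ and $r'\le b'/\alpha$, whence $\int f\,d\mu_*\le\eff(b,b',\kappa)$. Now apply this bound to the empirical measure of the $(r_i,r_i')$. If $b'=\infty$, use $f\le p(r)$ and the same argument in the variable $r$ alone, with $p_0=0$.

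(ii) Monotonicity is inherited from $f$. For the inequality, replace $\alpha$ by $\alpha/c$ in \eqref{eq:eff}.

(iii) Substituting $t=(b\log4)/\alpha$ gives
\[
\frac{b\log4}{\eff(b,b',\kappa)}=\min_{t\ge b\log4}\frac{t+\kappa te^{-t}}{(1-e^{-t})(1-e^{-tb'/b})}.
\]
The choice $t=\log(\kappa\log\kappa)$ yields the upper bound. For the lower bound, drop the denominator and let $\kappa$ be large. If $t\ge\log\kappa$, the numerator is at least $t+\kappa(\log\kappa)e^{-t}\ge1+\log(\kappa\log\kappa)$. If $\frac12\log\kappa\le t\le\log\kappa$, it is at least $\frac32\log\kappa$, because $te^{-t}$ decreases on $[1,\infty)$. For smaller $t$ it is at least $\sqrt\kappa\,b\log4$. \qed

\section{Proof of Proposition \ref{prop:key}}

A {\em block of size $k$} consists of $k$ independent copies $(x_i,L_i)$ of $(x,L)$ and an independent $g\sim N(0,I_n)$. To a block we attach
\[
s=\frac1{\sqrt k}\sum_{i=1}^kx_i,\qquad u=\sqrt\kappa\,s+g,\qquad \Lb=(L_1,\dots,L_k),\qquad \zeta=\E[g\,|\,u,\Lb],
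\]
and we put $H_k=\E[\zeta\zeta^\top]=\E[\zeta g^\top]$. Let $\lambda\ge2$ be an integer, to be chosen at the end, and set
\[
t=\lambda^3+1,\qquad p=t\lambda^2,\qquad K=t^{\,p}.
\]
In this proof, $C$ denotes constants depending only on $\kappa$.

\vskip1ex
\noindent\underline{{\em Step I}: Second moments}. Clearly $H_k\preceq I$. The vector $u-\sqrt\kappa\,\E[s|\Lb]$ has covariance matrix $I+\kappa(I-A)$. It is a function of $(u,\Lb)$, so its cross-covariance with $\zeta$ equals its cross-covariance with $g$, which is $I$. Taking a Schur complement in the joint covariance matrix gives
\begin{equation}\label{eq:CR}
\{I+\kappa(I-A)\}^{-1}\preceq H_k\preceq I .
\end{equation}

\noindent\underline{{\em Step II}: A stable block size}. Take $t$ independent blocks of size $k$, with quantities $s_i,g_i,u_i,\Lb_i,\zeta_i$. Together with the noise $t^{-1/2}\sum_ig_i$, they form a block of size $tk$. Let
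\[
F=\E\Big[\sum_{i=1}^tg_i\ \Big|\ \sum_{i=1}^tu_i,\ \Lb_1,\dots,\Lb_t\Big],
\]
so that $\E\|F\|^2=t\tr H_{tk}$. By the tower property, $F$ is also the conditional expectation of $\sum_i\zeta_i$ given the same variables. Therefore
\[
\Big\|F-\sum_{i=1}^t\zeta_i\Big\|_{L^2}^2=t\,(\tr H_k-\tr H_{tk}).
\]
The numbers $\tr H_k$ for $k=1,t,\dots,t^p$ lie in $[0,n]$, so one of their $p$ successive differences is at most $n/p$. Fix a corresponding $k\in\{1,t,\dots,t^{p-1}\}$ and write $H=H_k$. Then
\begin{equation}\label{eq:stable}
\Big\|F-\sum_{i=1}^t\zeta_i\Big\|_{L^2}\le\frac{\sqrt n}{\lambda}.
\end{equation}

\noindent\underline{{\em Step III}: Linearization}. With a further independent $g_0\sim N(0,I_n)$, put
\[
w=\lambda^{-2}\sum_{i=2}^tg_i+\sqrt{1-1/\lambda}\ g_0 .
\]
Then $w\sim N(0,I_n)$ is independent of the first block, and its cross-covariance with each $g_i$, $i\ge2$, is $\lambda^{-2}I$. In particular, $\sum_{i\ge2}g_i-\lambda w$ is independent of $w$. It follows that $(\sum_{i\ge2}u_i-\lambda w,\Lb_2,\dots,\Lb_t)$ is independent of $(u_1,\Lb_1,w)$. Hence there is a measurable $\phi$ with
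\[
\E[F\,|\,u_1,\Lb_1,w]=\phi(u_1+\lambda w,\Lb_1).
\]
For $i\ge2$, write $\E[\zeta_i|g_i]=Hg_i+\psi(g_i)$. Each coordinate of $\psi$ is orthogonal to all affine functions, and $\|\psi(g_i)\|_{L^2}\le\|\zeta_i\|_{L^2}\le\sqrt n$. Since $(s_i,\Lb_i)$ is independent of $(g_i,w)$, we have $\E[\zeta_i|g_i,w]=\E[\zeta_i|g_i]$. By (F5),
\[
\E[\zeta_i\,|\,u_1,\Lb_1,w]=\E[\zeta_i|w]=\lambda^{-2}Hw+\E[\psi(g_i)|w],\qquad \|\E[\psi(g_i)|w]\|_{L^2}\le\lambda^{-4}\sqrt n .
\]
We sum over the $\lambda^3$ indices $i\ge2$, use \eqref{eq:stable}, and drop the index $1$. This shows the following. For one block of size $k$, an independent $w\sim N(0,I_n)$, and $v=u+\lambda w$,
\[
\phi(v,\Lb)=\zeta+\lambda Hw+\rho,\qquad \E\rho=0,\qquad\|\rho\|_{L^2}\le2\sqrt n/\lambda .
\]
The vector $\xi=v-H^{-1}\phi(v,\Lb)$ is a function of $(v,\Lb)$ and satisfies
\begin{equation}\label{eq:linear}
u-\xi=H^{-1}(\zeta+\rho).
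\end{equation}
Moreover, $v$ carries little information. By data processing and the Gaussian maximum entropy bound,
\begin{equation}\label{eq:cheap}
I(s;v\,|\,\Lb)\le I(u;v\,|\,\Lb)\le\frac n2\log_2\Big(1+\frac{1+\kappa}{\lambda^2}\Big)\le\frac{Cn}{\lambda}.
\end{equation}

\noindent\underline{{\em Step IV}: The two bit constraints}. Divide the $K$ copies in the proposition into $K/k$ independent blocks of size $k$, and give each block its own noise $g$ and its own $w$. A bar denotes the sum over the blocks divided by $\sqrt{K/k}$. We may take $\bar g$ and $\bar u$ to be the vectors $g$ and $u$ of the proposition. All vectors involved are centered, so the barred vectors have the same joint second moments as the unbarred ones. They also satisfy \eqref{eq:linear}. Let $\mathcal F$ be generated by the pairs $(v,\Lb)$ of all blocks, so that $\bar\xi$ is $\mathcal F$-measurable. Define
\[
B=\E[\wh g\,\wh g^\top],\qquad D=\kappa^{-1}(H^{-1}-I),\qquad D'=I-H^{-1/2}BH^{-1/2}.
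\]
By \eqref{eq:CR}, we have $0\preceq D\preceq I-A$ and $H^{-1}\preceq(1+\kappa)I$. The conditional expectation of $\bar g$ given the pairs $(u,\Lb)$ of all blocks is $\bar\zeta$. Therefore $\wh g=\E[\bar\zeta\,|\,L_1,\dots,L_K,M_0]$ and $\cov(\bar\zeta-\wh g)=H-B$. In particular, $0\preceq D'\preceq I$.

Consider first
\[
Z=\bar s-\kappa^{-1/2}\bar\xi=\kappa^{-1/2}(H^{-1}\bar\zeta-\bar g)+\kappa^{-1/2}H^{-1}\bar\rho .
\]
The first term on the right has covariance matrix $\kappa^{-1}(H^{-1}-2I+I)=D$. The second has $L^2$-norm at most $C\sqrt n/\lambda$. Using (F2), then \eqref{eq:cheap}, and then (F2) again,
\[
h(Z)\ge h(\bar s\,|\,\mathcal F)\ge h(s\,|\,v,\Lb)\ge h(s\,|\,\Lb)-\frac{Cn}\lambda\ge h(x|L)-\frac{Cn}\lambda\ge h_0-n\Big(b+\frac C\lambda\Big).
\]
If $b'<\infty$, consider also
\[
Z'=H^{1/2}(\bar u-\bar\xi)-H^{-1/2}\wh g=H^{-1/2}(\bar\zeta-\wh g)+H^{-1/2}\bar\rho .
\]
Here the first term has covariance matrix $D'$, and the second has $L^2$-norm at most $C\sqrt n/\lambda$. By the bound on the range of $M_0$, followed by (F2), \eqref{eq:cheap} and (F3),
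\begin{align*}
h(Z')&\ge h(\bar u\,|\,\mathcal F,M_0)+\tfrac12\log_2\det H\ \ge\ h(\bar u\,|\,\mathcal F)-nb'+\tfrac12\log_2\det H\\
&\ge h(u\,|\,\Lb)+\tfrac12\log_2\det H-n\Big(b'+\frac C\lambda\Big)\ \ge\ h_0-n\Big(b'+\frac C\lambda\Big).
\end{align*}
Let $q_i$ and $q_i'$ be the eigenvalues of $D$ and $D'$ in increasing order. Lemma~\ref{lem:rates}, applied to $Z$ and to $Z'$, gives $r_i,r_i'\ge0$ such that
\begin{equation}\label{eq:rates}
\frac1n\sum_ir_i\le b+\frac C\lambda,\qquad\frac1n\sum_ir'_i\le b'+\frac C\lambda,\qquad
\frac1n\sum_i\big(|4^{-r_i}-q_i|+|4^{-r'_i}-q'_i|\big)\le\frac C\lambda .
\end{equation}

\noindent\underline{{\em Step V}: Conclusion}. We have $A\preceq I-D$, $B=H^{1/2}(I-D')H^{1/2}$ and $H=(I+\kappa D)^{-1}$. By von Neumann's trace inequality,
\[
\E[\wh g^\top A\wh g]=\tr(AB)\le\tr\big\{(I-D)(I+\kappa D)^{-1}(I-D')\big\}\le\sum_{i=1}^n\frac{(1-q_i)(1-q_i')}{1+\kappa q_i}.
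\]
The summand is $(1+\kappa)$-Lipschitz in each argument on $[0,1]^2$. So \eqref{eq:rates} and Proposition~\ref{prop:eff}(i) give
\[
\frac1n\E[\wh g^\top A\wh g]\le\frac1n\sum_if(r_i,r_i')+\frac C\lambda\le\eff\Big(b+\frac C\lambda,\,b'+\frac C\lambda,\,\kappa\Big)+\frac C\lambda .
\]
If $b'=\infty$, the same bound follows by using $1-q_i'\le1$ and taking $r_i'=\infty$. By Proposition~\ref{prop:eff}(ii), the right side is at most $\eff(b,b',\kappa)+\delta$ once $\lambda$ is large in terms of $b,b',\kappa,\delta$. \qed

\section{Proof of Theorem \ref{theo:exact}}\label{app:exact}

\subsection*{Part (I)}

Fix $\alpha\in(0,1]$, $D\in(4^{-b/\alpha},1)$ and $D'\in(4^{-b'/\alpha},1)$, assuming for now that $b'<\infty$. Put
\[
m=\lfloor\alpha n\rfloor,\qquad\nu=\frac D{1-D},\qquad\nu'=\frac{(1+\kappa D)D'}{1-D'} .
\]
Choose $\delta\in(0,1)$ so that $(1+\delta)^2/(1-\delta)$ is smaller than both $4^{b/\alpha}D$ and $4^{b'/\alpha}D'$. Let $\Sk$ be any $m\times n$ matrix with orthonormal rows. The pair $(\Sk\X,\Sk y)$ follows model \eqref{eq:model} with $m$ observations.

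Encode each $\Sk x_j$ by Lemma~\ref{lem:vq} with variance $\nu$ and $\lfloor2^{nb}\rfloor$ messages. Encode $\Sk y$ with variance $\nu'$ and $\lfloor2^{nb'}\rfloor$ messages. Use independent seeds. The vectors to be decoded are $\wt x_j=\Sk x_j+q_j$ and $\wt y=\Sk y+q_0$, where $q_0,\dots,q_d$ are Gaussian and independent of each other and of the data.

Let $\wh\X$ have columns $(1-D)\wt x_j$. Its entries are i.i.d.\ $N(0,1-D)$, and $\Sk\X-\wh\X$ is independent of $\wh\X$ with i.i.d.\ $N(0,D)$ entries. Hence
\begin{equation}\label{eq:ideal}
\wt y=\wh\X\beta+e,
\end{equation}
where $e$ is independent of $\wh\X$ and has i.i.d.\ centered Gaussian entries of variance
\[
1+D\|\beta\|^2+\nu'\le\frac{1+\kappa D}{1-D'}=\frac{\nu'}{D'} .
\]

To decode $\wt x_j$, whose entries have variance $\nu/D$, use the set $\mathcal C=\mathbb B(0,(1+\delta)\sqrt{m\nu/D})$. To decode $\wt y$, take a $\sqrt{\delta\nu'}$-net $\mathcal N$ of the parameter ball with $|\mathcal N|\le e^{O(d)}=e^{o(n)}$, and use
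\[
\mathcal C'=\bigcup_{\beta'\in\mathcal N}\mathbb B\big(\wh\X\beta',(1+\delta)\sqrt{m\nu'/D'}\big).
\]
This set is available once the $\wt x_j$ have been decoded correctly, and it does not depend on the seed of the response encoder. For the net point $\beta'$ closest to $\beta$, the entries of $\wt y-\wh\X\beta'$ are i.i.d.\ centered Gaussian with variance at most $(1+\delta)\nu'/D'$. By $\chi^2$ concentration, the events $\wt x_j\notin\mathcal C$ and $\wt y\notin\mathcal C'$ have exponentially small probability. The last term in Lemma~\ref{lem:vq} is at most
\[
\frac{m}{\lfloor2^{nb}\rfloor}\Big(\frac{(1+\delta)^2}{(1-\delta)D}\Big)^{m/2}
\quad\text{and}\quad
\frac{m\,|\mathcal N|}{\lfloor2^{nb'}\rfloor}\Big(\frac{(1+\delta)^2}{(1-\delta)D'}\Big)^{m/2},
\]
respectively. Both are exponentially small by the choice of $\delta$. So for some $c>0$ and all large $n$, decoding fails with probability at most $(d+1)e^{-cn}$, uniformly in $\beta$.

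Let $\wh\beta$ be the least squares estimator in \eqref{eq:ideal}, computed from the decoded vectors and projected onto the parameter ball. The mean of the inverse Wishart distribution gives
\[
\E\|\wh\beta-\beta\|^2\le\frac{1+\kappa D}{(1-D)(1-D')}\cdot\frac d{m-d-1}+4\kappa(d+1)e^{-cn}.
\]
If $b'=\infty$, the same holds with $\wt y=\Sk y$ and $D'=0$. Multiply by $n/d$ and take the upper limit. Then let $D\downarrow4^{-b/\alpha}$ and $D'\downarrow4^{-b'/\alpha}$, and optimize over $\alpha$.

\subsection*{Part (II)}

We bound the Bayes risk under a prior that does not depend on the protocol. By conditioning on the seed, we may thus assume that the encoders are deterministic. All bounds below are uniform in the encoders.

\vskip1ex
\noindent\underline{{\em Step I}: The prior}. Fix $\eta\in(0,1)$ and put $b_\eta=b-\frac12\log_2(1-\eta)$. Let $K$ be given by Proposition~\ref{prop:key} for the parameters $b_\eta,b',\kappa$ and $\delta=\eta$. Put $\tau=(nd)^{-1/4}$, so that $d\tau^2\to0$ and $n\tau^2\to\infty$. We may assume that $d>K^2$ and $d\tau^2\le\min\{\eta\kappa,\eta^2\}$.

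Let $T$ be a uniformly random $K$-subset of $\{1,\dots,d\}$. Set $\beta_j=\sqrt{(1-\eta)\kappa/K}$ for $j\in T$. Draw the other coordinates independently from the cosine density on $[-\tau,\tau]$, defined in (F1). Then $\|\beta\|^2\le\kappa$. By (F1),
\begin{equation}\label{eq:vt}
\E\|\wh\beta-\beta\|^2\ge\frac{(d-K)^2}{\E\sum_{j\notin T}\mathcal I_j(\beta)+\pi^2d/\tau^2},\qquad
\mathcal I_j(\beta)=\E_\beta\big(\E_\beta[\langle x_j,\eps\rangle\,|\,M]\big)^2 .
\end{equation}

\noindent\underline{{\em Step II}: Decoupling the small coefficients}. In this step and the next, $T$ and $\beta$ are fixed. Let $\gamma=\sum_{j\notin T}\beta_j^2\le\eta^2$. We generate the data from independent $N(0,I_n)$ vectors $w_0,\dots,w_d$, $z_1,\dots,z_d$ and $g$, as follows:
\begin{gather*}
x_j=\sqrt\eta\,w_j+\sqrt{1-\eta}\,z_j,\qquad
c=\frac1{\sqrt\eta}\sum_{j\notin T}\beta_jw_j+\Big(\eta-\gamma\,\frac{1-\eta}\eta\Big)^{1/2}w_0,\\
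y=c+\sqrt{1-\eta}\,\Big(\sqrt{\kappa/K}\sum_{j\in T}x_j+g\Big).
\end{gather*}
The vector $\eta^{-1/2}w_j-x_j$ is uncorrelated with $x_j$ and has covariance matrix $\frac{1-\eta}{\eta}I$. Hence $\eps=y-\X\beta$ is $N(0,I_n)$ and independent of $\X$, as required.

Let $j\notin T$. Given $(\X,\eps)$, the vectors $z_j$ and $g$ have means $\sqrt{1-\eta}\,(x_j-\beta_j\eps)$ and $\sqrt{1-\eta}\,\eps$, and cross-covariance $(1-\eta)\beta_jI$. Consequently,
\[
\langle x_j,\eps\rangle=\frac{\E[\langle z_j,g\rangle\,|\,\X,y]}{1-\eta}+\beta_j(\|\eps\|^2-n).
\]
The last term has second moment at most $2n\tau^2$. Put $W=(w_0,\dots,w_d)$. We condition the identity on $M$, and use Jensen's inequality and $(a_1+a_2)^2\le a_1^2/(1-\eta)+a_2^2/\eta$. This gives
\begin{equation}\label{eq:Ij}
\mathcal I_j(\beta)\le(1-\eta)^{-3}\,\E\big(\E[\langle z_j,g\rangle\,|\,M,W]\big)^2+2n\tau^2/\eta .
\end{equation}
Given $W$, the message $M_j$ depends only on $z_j$, while $M_0$ and $(M_l)_{l\in T}$ depend only on $g$ and $(z_l)_{l\in T}$. It follows that
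\[
\E[\langle z_j,g\rangle\,|\,M,W]=\langle\wh z_j,\wh g\rangle,\qquad \wh z_j=\E[z_j\,|\,M_j,w_j],\qquad\wh g=\E[g\,|\,(M_l)_{l\in T},M_0,W],
\]
and that $\wh z_j$ and $\wh g$ are independent given $W$.

\vskip1ex
\noindent\underline{{\em Step III}: Averaging over predictors}. Define $\wh z_j$ by the same formula for all $1\le j\le d$, and put
\[
A_j=\E[\wh z_j\wh z_j^\top\,|\,w_j],\qquad\bar A=\frac1d\sum_{j=1}^d\E A_j,\qquad B=\E[\wh g\,\wh g^\top\,|\,W].
\]
All these matrices lie between $0$ and $I$, and the $A_j$ are independent. In Frobenius norm, we therefore have $\E\|\sum_jA_j-d\bar A\|_{\mathsf F}^2\le dn$ and $\|B\|_{\mathsf F}^2\le n$. Adding the nonnegative terms with $j\in T$ and applying the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:avg}
\sum_{j\notin T}\E\langle\wh z_j,\wh g\rangle^2=\sum_{j\notin T}\E\tr(A_jB)\le\sum_{j=1}^d\E\tr(A_jB)\le d\,\E[\wh g^\top\bar A\,\wh g]+n\sqrt d .
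\end{equation}

\noindent\underline{{\em Step IV}: Applying Proposition \ref{prop:key}}. Let $J$ be uniform on $\{1,\dots,d\}$ and independent of everything else. Set $x=x_J$ and $L=(J,M_J,w_J)$. Then $x\sim N(0,I_n)$ and
\[
I(x;L)\le\frac1d\sum_{j=1}^d\{I(x_j;w_j)+nb_j\}\le nb_\eta,\qquad A=\cov(\E[x|L])=\eta I+(1-\eta)\bar A\succeq\bar A .
\]
For $c\in\R^n$, consider the setting of Proposition~\ref{prop:key} with this pair $(x,L)$ and the response encoder $u\mapsto Q_0(c+\sqrt{1-\eta}\,u)$. Let $\Psi(j_1,\dots,j_K;c)\ge0$ be the expectation of the quadratic form in the proposition, given that the $K$ copies of $J$ equal $j_1,\dots,j_K$. The proposition bounds the average of $\Psi$ over all tuples. At least a fraction $1-K^2/d$ of the tuples have distinct entries. So for every $c$, the average over these tuples is at most
\begin{equation}\label{eq:distinct}
\frac{n\{\eff(b_\eta,b',\kappa)+\eta\}}{1-K^2/d}.
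\end{equation}

Now return to Step II. The vectors $w_0$ and $(w_j)_{j\notin T}$ are independent of $g$ and $(w_l,z_l)_{l\in T}$, and they enter $M_0$ only through $c$. Hence, for $T=\{j_1,\dots,j_K\}$,
\[
\E[\wh g^\top A\,\wh g\,|\,T,\beta,c]=\Psi(j_1,\dots,j_K;c).
\]
Under the prior, the law of $c$ given $T$ does not depend on $T$. Thus \eqref{eq:distinct} bounds the prior average of $\E[\wh g^\top\bar A\,\wh g]$. Together with \eqref{eq:Ij} and \eqref{eq:avg}, this shows
\[
\E\sum_{j\notin T}\mathcal I_j(\beta)\le nd\,\Big\{\frac{\eff(b_\eta,b',\kappa)+\eta}{(1-\eta)^3}+o(1)\Big\}.
\]
Since $d/\tau^2=o(nd)$ and $K$ is fixed, \eqref{eq:vt} gives $\liminf\ARE_{n,d}\ge(1-\eta)^3/\{\eff(b_\eta,b',\kappa)+\eta\}$. Let $\eta\downarrow0$, using Proposition~\ref{prop:eff}(ii), and combine the result with Part (I). \qed

\section{Proof of Theorem \ref{theo:finite}}

We again use a fixed prior and deterministic encoders. Let $\beta=\rho\theta$. The $\theta_j$ are independent with the cosine density on $[\frac1{2\sqrt d},\frac1{\sqrt d}]$, and $\log\rho^2$ is independent of them and uniform on $[\log\kappa_0,\log\kappa]$. Then $\|\beta\|^2\le\kappa$. Write $\mathcal L=\log(\kappa/\kappa_0)$.

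Fix $j$ and $\theta$. Let $\theta_{-j}$ be $\theta$ without its $j$-th coordinate, and let $M_{-j}=(M_l)_{l\ne0,j}$. Put
\[
a_l=\frac{\theta_l}{\|\theta_{-j}\|},\qquad s=\sum_{l\ne j}a_lx_l,\qquad u_\gamma=\sqrt\gamma\,s+\eps,\qquad \mathsf m(\gamma)=\E\big\|s-\E[s\,|\,u_\gamma,M_{-j}]\big\|^2 .
\]
Since $s\sim N(0,I_n)$, the function $\Delta(\gamma)=n/(1+\gamma)-\mathsf m(\gamma)$ is nonnegative.

For $\gamma=\rho^2\|\theta_{-j}\|^2$ we have $y=\beta_jx_j+u_\gamma$. So $M$ is a function of $(x_j,u_\gamma,M_{-j})$, and $x_j$ is independent of $(\eps,u_\gamma,M_{-j})$. By Jensen's inequality,
\begin{equation}\label{eq:Ijfinite}
\mathcal I_j(\beta)\le\E\big\langle x_j,\E[\eps\,|\,u_\gamma,M_{-j}]\big\rangle^2=n-\gamma\,\mathsf m(\gamma)=\frac n{1+\gamma}+\gamma\Delta(\gamma).
\end{equation}
By (F4), data processing and (F2), for every $\gamma_1>0$,
\[
\frac1{\log4}\int_0^{\gamma_1}\Delta(\gamma)\,d\gamma=I(s;u_{\gamma_1})-I(s;u_{\gamma_1}|M_{-j})=I(M_{-j};u_{\gamma_1})\le I(M_{-j};s)\le n\sum_{l\ne j}a_l^2b_l .
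\]
We have $\|\theta_{-j}\|^2\ge(d-1)/(4d)\ge1/8$. So given $\theta$, the variable $\gamma$ has density $1/(\mathcal L\gamma)$ on a subinterval of $[\kappa_0/8,\infty)$. Integrating \eqref{eq:Ijfinite} yields
\[
\E[\mathcal I_j(\beta)\,|\,\theta]\le\frac n{\mathcal L}\Big(\frac8{\kappa_0}+(\log4)\sum_{l\ne j}a_l^2b_l\Big).
\]
By symmetry, $\E a_l^2=1/(d-1)$. Summing over $j$ gives
\[
\E\sum_{j=1}^d\mathcal I_j(\beta)\le\frac{nd}{\mathcal L}\Big(\frac8{\kappa_0}+b\log4\Big).
\]
Given $\rho$, each $\beta_j$ has a cosine density of half-width $\tau=\rho/(4\sqrt d)$. Thus
\[
\E[\pi^2/\tau^2]=16\pi^2d\,\E\rho^{-2}\le\frac{16\pi^2n}{\kappa_0\mathcal L}.
\]
The theorem follows from (F1) and $8+16\pi^2<166$. \qed

\section{Proof of Theorem \ref{theo:general}}

Let $\wh\beta^o$ be the ordinary least squares estimator and $\wh\sigma^2=\|y-\X\wh\beta^o\|^2/n$. Under the assumptions, $\sqrt n(\wh\beta^o-\beta)$ converges in distribution to $N(0,\sigma^2\Sigma^{-1})$. Also, $\wh\sigma^2\to\sigma^2$ and $\|y\|^2/n\to\beta^\top\Sigma\beta+\sigma^2$ in probability. We condition on $y$.

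The entries $z$ of each column in step 1 are i.i.d.\ centered Gaussian with variance at most $1+o_{\p}(1)$. Given $z$, the integer $k$ has mean $2^\ell z$ and never has the opposite sign, so $\E|k|=2^\ell\E|z|$. The expected code length per entry is therefore at most $\ell+2+\sqrt{2/\pi}+o_{\p}(1)$. By Chebyshev's inequality, no message is truncated with probability tending to one.

With subtractive dither, the reconstruction errors are independent, uniform, and independent of the inputs \cite{GS}. Since the least squares residual is orthogonal to the columns of $\X$, the $i$-th rows of $\wt\X$ and $\wt y$ can be written as
\[
z_i+q_i\qquad\text{and}\qquad z_i^\top\wh\beta^o+e_i+q_{i0}.
\]
Here $z_i\sim N(0,\X^\top\X/n)$ and $e_i\sim N(0,\wh\sigma^2)$. The entries of $q_i$ have variance $\nu$ and fourth moment $9\nu^2/5$, and $q_{i0}$ has variance $\nu\sigma^2(1+\kappa)$. All these variables are independent. The matrix $\wh\Sigma=\wt\X^\top\wt\X/m-\nu I_d$ tends to $\Sigma$ in probability, and
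\[
\wh\Sigma(\wh\beta-\wh\beta^o)=\frac1m\sum_{i=1}^m\Big\{(z_i+q_i)(e_i+q_{i0})-z_iq_i^\top\wh\beta^o-(q_iq_i^\top-\nu I_d)\wh\beta^o\Big\}.
\]
The three terms in braces are centered and uncorrelated. Their covariance matrices converge in probability to
\[
\sigma^2\{1+\nu(1+\kappa)\}(\Sigma+\nu I_d),\qquad\nu\|\beta\|^2\Sigma,\qquad\nu^2\{\|\beta\|^2I_d+\beta\beta^\top-\tfrac65\mathrm{diag}(\beta_1^2,\dots,\beta_d^2)\},
\]
which add up to $\Gamma$. Their conditional fourth moments are bounded in probability. By Lyapunov's theorem, the conditional law of $\sqrt m(\wh\beta-\wh\beta^o)$ converges in probability to $N(0,\Sigma^{-1}\Gamma\Sigma^{-1})$. This limit does not depend on $y$, so the vector is asymptotically independent of $\sqrt n(\wh\beta^o-\beta)$. Since $n/m\to(\ell+3)/b$, the first claim follows.

For the stated choice of $\ell$, put $\vartheta=\nu\bar\kappa\le1/(12\Lambda)$. From $\|\beta\|^2\le\kappa\sigma^2/\lambda_0$, $I_d\preceq\Sigma/\lambda_0$ and $\lambda_0\le1$, we get
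\[
\Gamma\preceq\{(1+2\vartheta)(1+\vartheta)+\vartheta^2\}\,\sigma^2\Sigma\preceq(1+4\vartheta)\,\sigma^2\Sigma .
\]
Finally, $\ell+3\le\Lambda+\log_4\Lambda+3\le4\Lambda$, so $(\ell+3)(1+4\vartheta)\le\Lambda+\log_4\Lambda+5$. \qed

\section{Additional technical lemmas}\label{app:tech}

\begin{lemma}\label{lem:rates}
Let $Z=Z_0+Z_1$ be a random vector in $\R^n$. Suppose that $\E[Z_0Z_0^\top]$ has eigenvalues $q_1,\dots,q_n\in[0,1]$, that $\|Z_1\|_{L^2}\le\delta\sqrt n$, and that $h(Z)\ge h_0-na$. Then there are $r_i\ge0$ with
\[
\frac1n\sum_ir_i\le a+2\delta,\qquad\frac1n\sum_i|4^{-r_i}-q_i|\le2\delta .
\]
\end{lemma}
\begin{proof}
Work in an orthonormal eigenbasis of $\E[Z_0Z_0^\top]$. Let $\delta_i$ be the $L^2$-norm of the $i$-th coordinate of $Z_1$, so that $\sum_i\delta_i\le n\delta$. The $i$-th coordinate of $Z$ has $L^2$-norm at most $s_i=\sqrt{q_i}+\delta_i$. Hence $h(Z)\le h_0+\sum_i\log_2s_i$, which shows that $s_i>0$ and $-\sum_i\log_2s_i\le na$. Define $r_i$ by $2^{-r_i}=\min\{1,s_i\}$. Then $r_i\le-\log_2s_i+\log_2(1+\delta_i)\le-\log_2s_i+2\delta_i$. Moreover, $2^{-r_i}$ and $\sqrt{q_i}$ lie in $[0,1]$ and differ by at most $\delta_i$, so their squares differ by at most $2\delta_i$.
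\end{proof}

The next lemma combines three known devices: Poisson codebooks \cite{LE}, a random cell size that makes the error exactly Gaussian \cite{HL}, and binning \cite{WZ}.

\begin{lemma}\label{lem:vq}
Let $m,N\ge1$, $\nu>0$ and $\delta\in(0,1)$. There are a seed, an encoder from $\R^m$ to $\{1,\dots,N\}$, and a decoder that receives the message, the seed and a bounded Borel set $\mathcal C\subset\R^m$, with the following property. For every input $z$ there is a vector $q\sim N(0,\nu I_m)$, determined by $z$ and the seed, such that for every $\mathcal C$,
\[
\p(z+q\in\mathcal C,\ \text{output}\ne z+q)\le e^{-m}+\p\big(\chi^2_{m+2}<(1-\delta)m\big)+\frac{m\vol(\mathcal C)}{N\vol\mathbb B(0,\sqrt{(1-\delta)m\nu})}.
\]
\end{lemma}
\begin{proof}
The seed contains a radius $\varrho$ with $\varrho^2/\nu\sim\chi^2_{m+2}$ and, given $\varrho$, a Poisson process on $\R^m$ of intensity $m/\vol\mathbb B(0,\varrho)$. Each point carries an independent uniform priority in $[0,1]$ and an independent uniform label in $\{1,\dots,N\}$. The encoder selects the point $z+q$ of highest priority in $\mathbb B(z,\varrho)$ and sends its label. The ball is empty with probability $e^{-m}$. In that case the message is arbitrary, and $q$ is an independent uniform point of $\mathbb B(0,\varrho)$ taken from the seed.

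Given $\varrho$, the vector $q$ is uniform on $\mathbb B(0,\varrho)$. The first $m$ coordinates of a uniform point on a sphere in $\R^{m+2}$ are uniform on the ball of the same radius. Hence $q\sim N(0,\nu I_m)$.

The decoder returns the point of $\mathcal C$ with the received label if there is exactly one. The selection does not depend on the labels. So given $\varrho$, the expected number of other points in $\mathcal C$ that share the selected label is at most $m\vol(\mathcal C)/\{N\vol\mathbb B(0,\varrho)\}$. The bound follows by distinguishing whether $\varrho^2\ge(1-\delta)m\nu$.
\end{proof}

\subsection*{Standard facts}

\noindent{\bfseries (F1) Van Trees inequality} \cite{GL}. The {\em cosine density} on $[a-\tau,a+\tau]$ is $\theta\mapsto\tau^{-1}\cos^2\{\pi(\theta-a)/(2\tau)\}$. Its Fisher information is $\pi^2/\tau^2$. For deterministic encoders and $\sigma=1$, the likelihood of $M$ is smooth in $\beta$. Its score in coordinate $j$ is $\E_\beta[\langle x_j,\eps\rangle|M]$, with second moment $\mathcal I_j(\beta)$. Suppose that, given an auxiliary variable, the coordinates of $\beta$ in a set $\mathcal J$ of size $d_0$ are independent with cosine densities of half-width $\tau$, and the other coordinates are fixed. Both $\mathcal J$ and $\tau$ may depend on the auxiliary variable. Then every estimator satisfies
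\[
\E\|\wh\beta-\beta\|^2\ge\frac{d_0^2}{\E\sum_{j\in\mathcal J}\{\mathcal I_j(\beta)+\pi^2/\tau^2\}} .
\]
This is the scalar inequality for each coordinate, combined with Jensen's inequality.

\vskip1ex
\noindent{\bfseries (F2) Shannon--Stam inequality} \cite{DCT}. Let $(Z_i,L_i)$ be independent pairs, where the $Z_i\in\R^n$ have finite second moments and finite conditional entropies. If $\sum_ia_i^2=1$, then
\[
h\Big(\sum_ia_iZ_i\ \Big|\ (L_i)_i\Big)\ge\sum_ia_i^2\,h(Z_i|L_i).
\]
This is the usual inequality applied to the conditional laws.

\vskip1ex
\noindent{\bfseries (F3) Stam's isoperimetric inequality} \cite{DCT}. A random vector $u\in\R^n$ with finite second moments and finite Fisher information matrix $\mathbf J$ satisfies $h(u)\ge h_0-\frac12\log_2\det\mathbf J$. This is the trace form of the inequality applied to $\mathbf J^{1/2}u$. If $u=Z+g$ with $g\sim N(0,I_n)$ independent of $(Z,L)$, the score of $u$ given $L$ is $-\zeta=-\E[g|u,L]$. Concavity of $\log\det$ then gives
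\[
h(u|L)\ge h_0-\tfrac12\log_2\det\E[\zeta\zeta^\top].
\]

\noindent{\bfseries (F4) I--MMSE formula} \cite{GSV}. Let $u_\gamma=\sqrt\gamma\,s+\eps$, where $\E\|s\|^2<\infty$ and $\eps\sim N(0,I_n)$ is independent of $(s,L)$. Then
\[
I(s;u_{\gamma_1}|L)=\frac1{\log4}\int_0^{\gamma_1}\E\big\|s-\E[s|u_\gamma,L]\big\|^2\,d\gamma .
\]

\noindent{\bfseries (F5) Mehler's formula}. Let $g,w$ be jointly Gaussian $N(0,I_n)$ vectors with cross-covariance $aI$, $0\le a\le1$. Conditioning on $w$ multiplies the Hermite component of degree $l$ of a function of $g$ by $a^l$. Hence $\|\E[\psi(g)|w]\|_{L^2}\le a^2\|\psi(g)\|_{L^2}$ whenever every coordinate of $\psi$ is orthogonal to all affine functions.

\end{document}
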